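# Can variable splitting remove the effect of PDE order on PINNs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) train poorly on high-order equations. The usual remedy is to rewrite the equation as a first-order system whose unknowns are the derivatives of the solution. We prove that this remedy leaves the dependence on the order in place, and we construct a splitting that removes it. For elliptic Dirichlet problems of order $k$ in dimension $d\ge2$, a two-layer PINN needs at least $cN^{2k-1}$ stable training steps to fit boundary data of wavenumber $N$. The finest derivative splitting needs at least $cN^{2k-3}$, whatever the architecture. Our *dual splitting* is a first-order system with pointwise residuals whose auxiliary unknowns are the coefficients of the flux in Green's identity. Its loss controls the $L^2$ error, and it has an exact solution with the regularity of a first-order problem. As a result, gradient descent on randomly initialized two-layer ReLU$^2$ networks, with polynomially many neurons and collocation points, reaches error $\varepsilon$ in $O(\varepsilon^{-2})$ steps for every $k$. The smoothness required of the data does not depend on $k$. On the same class of data, the other two formulations need $\varepsilon^{-\Omega(k/d)}$ steps.

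## 1 Introduction

Equations of order four and higher describe elastic plates, slow viscous flow and phase separation. PINNs [21] treat them like any other equation, by minimizing squared residuals over the parameters of a network. In practice this minimization becomes harder as the order grows.

Song, Park and Kang [24] studied the phenomenon for two-layer networks with ReLU$^p$ activation. They gave a width that suffices for gradient flow to drive the training loss to zero, and this width grows exponentially with the order. Their bound improves when derivatives of the solution receive networks of their own. It is best for the finest such splitting, whose loss contains only first derivatives. As the authors note, the condition is only sufficient, and it concerns the loss at fixed collocation points. In their own biharmonic experiment, the finest splitting has the largest solution error [24, Table 4]. This leaves two questions. Does the order provably slow down the approximation of the solution? If so, can a splitting prevent it?

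We answer both for elliptic problems. The order does slow down training, and splitting into derivatives does not prevent this. What limits stable training is the Sobolev norm of the unknowns it has to produce. An unknown that represents $\nabla^{k-1}u$ is as rough as $\nabla^{k-1}u$, however few derivatives the loss contains.

A successful splitting therefore needs auxiliary unknowns that are no rougher than $u$. We obtain one by transposing the finest splitting. The transposed system is underdetermined, and our main analytic result is that its freedom can be used to cancel all the rough terms, up to and including the boundary. The exponents in the resulting convergence theorem do not involve $k$.

### 1.1 Related Work

**Training of PINNs**  Gao et al. [10] proved convergence of the empirical loss for wide two-layer PINNs. Later work covers higher orders [24], better step sizes and natural gradients [27], and general linear constraints [28, 18]. The gradient descent rates in these results depend on the least eigenvalue of a Gram matrix, which Jin and Wu [12] estimate for the Poisson equation. Conditioning and frequency bias are analyzed for linearized or kernel models in [25, 8, 15, 11]. In particular, [8] obtains a bounded condition number in one dimension by rescaling Fourier features. Our lower bounds use no linearization, and they show that no such rescaling is available for the standard loss when $d\ge2$.

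Luo et al. [16] proved a frequency principle for nonlinear training, with constants that depend on the network and its trajectory. Our constants depend on neither. The idea of turning energy dissipation into slow growth of a norm, and hence into a lower bound, appears in [26].

**Splitting and Duality**  First-order formulations are used with networks in [5, 17]. Park et al. [19] show that a vanishing split loss identifies the solution of second-order problems. Bonito et al. [4] strengthen the boundary norm instead. At order $k$, the boundary norm that matches the strong residual requires $k-\frac12$ derivatives of the data.

Our construction draws on three classical ideas: adjoint first-order systems [6], error bounds through auxiliary fluxes [22], and Helmholtz decompositions for polyharmonic problems [9]. Lemma B.2 is related to the exactness of the div-div complex and its generalizations [20, 2]. We prove the version we need, for every order and with boundary conditions. The last step of our convergence proof is a lazy-training argument in the manner of [7]. We know of no earlier splitting that has been shown to make the training rate independent of the order.

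### 1.2 Main Contributions

- We prove lower bounds on training time whose exponents grow linearly with the order. They hold for two-layer PINNs of any width, and for the finest derivative splitting with any architecture.

- We introduce dual splitting. We prove that its loss controls the solution error and that it has an exact solution with order-independent regularity.

- We prove that gradient descent on this formulation approaches the true solution at rate $T^{-1/2}$ for every order, at finite width and with finitely many collocation points.

## 2 Mathematical Setup

**Elliptic PDEs of Arbitrary Order**  Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with smooth boundary $\Gamma$ and outer normal $\mathbf n$. Let $k\ge2$ be even, and let $\mathcal N=\sum_{|\alpha|\le k}a_\alpha\partial^\alpha$ be elliptic on $\bar\Omega$, with smooth real coefficients. Writing $\gamma_ju=\partial_{\mathbf n}^ju|_\Gamma$, we consider

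$$\mathcal Nu=f\ \text{ in }\Omega,\qquad \gamma_ju=g_j\ \text{ on }\Gamma,\quad 0\le j<k/2. \tag{1}$$

We assume that the homogeneous problem has only the zero solution. Let $\mathcal N^*=\sum_{|\alpha|\le k}a^*_\alpha\partial^\alpha$ be the formal adjoint. For smooth $u$ and $z$, Green's formula reads

$$\int_\Omega(u\,\mathcal N^*z-z\,\mathcal Nu)=\sum_{j=0}^{k-1}\int_\Gamma\gamma_ju\;C_jz,\qquad C_j=\sum_{|\alpha|\le k-1-j}c_{j,\alpha}\partial^\alpha, \tag{2}$$

with smooth coefficients $c_{j,\alpha}$. For $s\ge1$ we measure the data and the error by

$$D_s=\|f\|_{H^{s-1}(\Omega)}+\sum_{j<k/2}\|g_j\|_{H^{s-1/2}(\Gamma)},\qquad E(\phi)=\|\phi-u\|_{L^2(\Omega)}+\|\phi-u\|_{L^2(\Gamma)}.$$

None of these Sobolev indices involves $k$. If $D_s<\infty$, then (1) has a unique solution $u\in H^s(\Omega)$ in the sense of Appendix A.

**Physics-Informed Neural Networks**  With $\tilde x=(x,\frac12)$, a two-layer network is

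$$\phi(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^mv_r\,\sigma(w_r\cdot\tilde x),\qquad \theta=(v_r,w_r)_{r\le m}. \tag{3}$$

For a PINN we allow any $\sigma\in C^{k+1}$, as well as ReLU$^p$ with integer $p>k$. In both cases $\theta\mapsto\phi$ is $C^1$ into $H^k(\Omega)$. The loss, with fixed weights $\nu_j>0$, is

$$\mathcal L=\frac12\|\mathcal N\phi-f\|^2_{L^2(\Omega)}+\frac12\sum_{j<k/2}\nu_j\|\gamma_j\phi-g_j\|^2_{L^2(\Gamma)}.$$

**Derivative Splitting**  The splittings of [24] are indexed by integers $0=\xi_0<\dots<\xi_L<\xi_{L+1}=k$, with $L\ge1$. The field $\phi_\ell=((\phi_\ell)_\alpha)_{|\alpha|=\xi_\ell}$ represents the derivatives of order $\xi_\ell$, and $\phi=\phi_0$ approximates $u$. Each $\phi_\ell$ has its own parameters. We assume only that it is a $C^1$ function of them with values in $H^{\xi_{\ell+1}-\xi_\ell}(\Omega)$.

The loss is half a sum of squared $L^2$ norms with fixed positive weights. It contains the matching residuals

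$$\mu_{\ell,\alpha,\beta}=\partial^\beta(\phi_{\ell-1})_\alpha-(\phi_\ell)_{\alpha+\beta},\qquad|\alpha|=\xi_{\ell-1},\quad|\beta|=\xi_\ell-\xi_{\ell-1}.$$

It also contains the residuals of (1), with the left-hand sides rewritten linearly in the new fields. Boundary conditions of order $j<\xi_1$ are imposed on $\phi_0$. The *finest* splitting is $\xi_\ell=\ell$.

**Stable Training**  Rescaling a network speeds up its gradient flow arbitrarily, so a lower bound has to count steps of admissible size. Write each loss as $\mathcal L=\frac12\|\mathcal R(\theta)\|^2$, where $\mathcal R$ collects the weighted residuals.

**Definition 2.1.** Let $B\ge1$. A sequence $\theta_0,\dots,\theta_T$ is *$B$-stable* if there are positive definite matrices $P_t$, block diagonal with respect to the neurons of a PINN or the networks of a splitting, such that

$$\|D\mathcal R(\theta)P_t^{1/2}\|^2\le B\quad\text{for all }\theta\in[\theta_t,\theta_{t+1}], \tag{4}$$

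$$\sum_{t<T}|P_t^{-1/2}(\theta_{t+1}-\theta_t)|^2\le B\mathcal L(\theta_0),\qquad\mathcal L(\theta_T)\le B\mathcal L(\theta_0). \tag{5}$$

For gradient descent with step sizes $\eta_t$, take $P_t=\eta_tI$. Then (4) is the usual restriction $\eta_t\lambda_{\max}\le B$ on the largest Gram eigenvalue, and (5) follows from Armijo's decrease condition. The definition also admits adaptive diagonal preconditioners. It does not require the steps to follow the exact gradient.

## 3 Impact of PDE Order on Training Time

Let $\phi^{(t)}$ be the approximation of $u$ at step $t$. The next two theorems bound how far it can move. Their constants depend only on $\Omega$, $\mathcal N$ and the loss weights. The proofs are in Appendices C.1 to C.3.

**Theorem 3.1** (PINNs)**.** *For every width, admissible activation and initialization, a $B$-stable run of a two-layer PINN satisfies*

$$\|\phi^{(T)}-\phi^{(0)}\|_{H^k(\Omega)}\le CB\sqrt{T\mathcal L(\theta_0)}.$$

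This does not follow from elliptic regularity, because the residuals of a function do not control its $H^k$ norm. It uses the fact that the network is a sum of ridge functions that can be varied independently.

**Theorem 3.2** (Derivative Splitting)**.** *For every architecture and initialization, a $B$-stable run of a derivative splitting satisfies $\phi^{(T)}-\phi^{(0)}=w+e$, where*

$$\|w\|_{H^{\xi_L}(\Omega)}\le CB\sqrt{T\mathcal L(\theta_0)},\qquad\|e\|_{H^1(\Omega)}\le CB\sqrt{\mathcal L(\theta_0)}.$$

Set $\kappa=k$ for a PINN and $\kappa=\xi_L$ for a derivative splitting.

**Corollary 3.3.** *For each $B$ there are $c,N_0>0$ with the following property. Let $g_0\ne0$ satisfy $-\Delta_\Gamma g_0=N^2g_0$ with $N\ge N_0$, and let all other data vanish. If a $B$-stable run starts from zero outputs and $T\le cN^{2\kappa-1}$, then*

$$\|\phi^{(T)}-u\|_{L^2(\Gamma)}\ge\tfrac12\|u\|_{L^2(\Gamma)},\qquad\|\phi^{(T)}-u\|_{L^2(\Omega)}\ge c\|u\|_{L^2(\Omega)}.$$

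**The Order Is a Real Obstruction**  The corollary gives a necessary condition of the kind asked for in [24], stated in terms of time. Greater width, another activation, feature learning and neuron-wise learning rates all leave it intact.

**Derivative Splitting Keeps the Obstruction**  The width bound of [24] improves as the largest gap $\xi_{\ell+1}-\xi_\ell$ shrinks. Our lower bound is governed by $\xi_L$, the highest derivative that becomes an unknown. Small gaps force $\xi_L$ to be close to $k$, and the finest splitting has $\kappa=k-1$.

## 4 Order Removal through Dual Splitting

### 4.1 Dual Splitting

**Flux Variables**  If $\mathcal Nu=f$, then $u\,\mathcal N^*z-fz$ is the divergence of a vector field that depends linearly on the derivatives of $z$. We take the coefficients of this field as unknowns. For vector fields $\Psi_\alpha:\Omega\to\mathbb R^d$, $|\alpha|<k$, put

$$J_\Psi z=\sum_{|\alpha|<k}\Psi_\alpha\,\partial^\alpha z.$$

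Let $V$ be the space of $z\in C^\infty(\bar\Omega)$ with $\gamma_jz=0$ for $j<k/2$. We ask that

$$\operatorname{div}(J_\Psi z)=\phi\,\mathcal N^*z-fz\ \text{ in }\Omega\quad\text{for all smooth }z, \tag{6}$$

$$\mathbf n\cdot J_\Psi z=\sum_{j<k/2}g_j\,C_jz\ \text{ on }\Gamma\quad\text{for all }z\in V. \tag{7}$$

**A First-order System**  Comparing coefficients eliminates the test function. Set $\Psi_\alpha=0$ for $|\alpha|=k$. Then (6) says that the residuals

$$r_\alpha=\operatorname{div}\Psi_\alpha+\sum_{i:\,\alpha_i\ge1}(\Psi_{\alpha-e_i})_i-a_\alpha^*\phi+f\,\mathbf 1_{\{\alpha=0\}},\qquad|\alpha|\le k,$$

vanish. Fix a smooth $\rho$ that is positive in $\Omega$ and vanishes on $\Gamma$ with nonzero gradient. Then $V=\rho^{k/2}C^\infty(\bar\Omega)$. By the Leibniz rule, (7) says that the residuals

$$h_\beta=\sum_{\alpha\ge\beta,\ |\alpha|<k}\binom\alpha\beta\,\partial^{\alpha-\beta}(\rho^{k/2})\Big(\mathbf n\cdot\Psi_\alpha-\sum_{j<k/2}c_{j,\alpha}g_j\Big),\qquad|\beta|<k/2,$$

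vanish on $\Gamma$. Here $c_{j,\alpha}=0$ for $|\alpha|>k-1-j$. For $|\beta|\ge k/2$ the same expression is automatically zero.

**The Loss**  We train on

$$\mathcal L^{\rm dual}(\phi,\Psi)=\frac12\sum_{|\alpha|\le k}\|r_\alpha\|^2_{L^2(\Omega)}+\frac12\sum_{|\beta|<k/2}\|h_\beta\|^2_{L^2(\Gamma)}+\frac12\|\phi-g_0\|^2_{L^2(\Gamma)}. \tag{8}$$

All residuals are pointwise. They contain at most first derivatives of the unknowns and no derivatives of the data. There are $1+d\binom{d+k-1}{d}$ scalar unknowns, about $d$ times as many as in the finest splitting. Up to sign, the interior operator is the transpose of the derivative splitting $(z_\alpha)\mapsto(\partial_iz_\alpha-z_{\alpha+e_i},\ \sum a^*_\alpha z_\alpha)$ of $\mathcal N^*$, which explains the name.

### 4.2 Analysis

We first show that the loss controls the error. The proofs for this section are in Appendices C.4 to C.7.

**Proposition 4.1.** *If $D_1<\infty$, then $E(\phi)^2\le C\mathcal L^{\rm dual}(\phi,\Psi)$ for all $\phi,\Psi\in H^1(\Omega)$.*

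Integration by parts produces a flux in which $\Psi_0$ contains $k-1$ derivatives of $u$. Such a solution would be no better than derivative splitting. The following theorem provides one with no loss of derivatives.

**Theorem 4.2** (Regularity)**.** *Let $s\ge1$ and $D_s<\infty$. There is $\Psi$ with $\mathcal L^{\rm dual}(u,\Psi)=0$ and*

$$\|u\|_{H^s(\Omega)}+\sum_{|\alpha|<k}\|\Psi_\alpha\|_{H^s(\Omega)}\le C_sD_s.$$

We now specify the training. Each scalar component of $(\phi,\Psi)$ is a network (3) with $\sigma(t)=t_+^2$ and even width $m$. For $r\le m/2$, draw $w_r\sim N(0,I_{d+1})$ and $v_r$ uniformly from $\{\pm1\}$, all independently. Set $(v_{r+m/2},w_{r+m/2})=(-v_r,w_r)$, so that the initial outputs vanish.

Let $\mu$ be volume measure on $\Omega$ plus surface measure on $\Gamma$. Draw $n$ independent collocation points from its normalization, and let $\widehat{\mathcal L}$ be the resulting unbiased estimate of (8). All weights are trained by $\theta_{t+1}=\theta_t-\eta\nabla\widehat{\mathcal L}(\theta_t)$, with the convention $\sigma''(0)=0$.

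**Theorem 4.3** (Main Theorem)**.** *There are constants $\eta,C>0$, independent of the data, such that the following holds. Let $M=1+D_{(d+3)/2}<\infty$, $T\ge1$ and $\delta\in(0,1)$. If*

$$m\ge C(TM)^{24}\delta^{-8},\qquad n\ge CT^3M^2\delta^{-2}, \tag{9}$$

*then with probability at least $1-\delta$,*

$$E(\phi^{(T)})^2+\mathcal L^{\rm dual}(\theta_T)\le\frac{CM^2}{\delta T}.$$

**Corollary 4.4** (Separation)**.** *Fix $B$ and $\delta$, and consider data with $D_{(d+3)/2}\le1$. Dual splitting reaches $E\le\varepsilon$ in $O(\varepsilon^{-2})$ steps with probability at least $1-\delta$. For every small $\varepsilon$, there are data in this class for which every $B$-stable run from zero outputs needs at least*

$$c\,\varepsilon^{-(4k-2)/(d+2)}\ \text{ steps for a two-layer PINN},\qquad c\,\varepsilon^{-(4k-6)/(d+2)}\ \text{ steps for the finest splitting}.$$

**Order-free Exponents**  The order enters Theorem 4.3 only through the constants and the number of networks. The activation, the required smoothness, the rate and the exponents in (9) are the same for all $k$. For large $k$ the theorem covers solutions outside $H^k(\Omega)$.

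*Remark* 4.5. The gain does not come from leaving the class of stable runs. For fixed $T$ and nonzero data, the proof shows that as $m,n\to\infty$ the run approaches gradient descent on a quadratic loss with $\eta\lambda_{\max}\le1$. The latter is $2$-stable, so our run is $3$-stable with probability tending to one.

## 5 Examples

**Poisson Equation**  Take $\mathcal N=\Delta$ and $d=2$. The equations with $|\alpha|=2$ give $\Psi_{e_1}=(\phi,-\chi)$ and $\Psi_{e_2}=(\chi,\phi)$ for a free function $\chi$. The remaining equations are

$$\Psi_0=-(\partial_1\phi-\partial_2\chi,\ \partial_2\phi+\partial_1\chi),\qquad\operatorname{div}\Psi_0=-f,\qquad\phi|_\Gamma=g_0.$$

The choice $\chi=0$ is the usual gradient splitting. On a disk with $f=0$, we may instead take $\chi$ to be the harmonic conjugate of $\phi$. Then $\Psi_0=0$, and no unknown is rougher than $\phi$. Theorem 4.2 supplies a substitute for the harmonic conjugate for every problem (1).

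**Oscillatory Boundary Data**  For the data of Corollary 3.3 with unit amplitude, $M^2=O(N^{d+2})$. In dimension two, the number of steps needed to bring the boundary error below half its initial value obeys the following bounds, up to constants.

| Formulation | $k=2$ | $k=4$ | $k=6$ | $k=8$ |
|---|---|---|---|---|
| Two-layer PINN, lower bound | $N^3$ | $N^7$ | $N^{11}$ | $N^{15}$ |
| Finest splitting, any architecture, lower bound | $N$ | $N^5$ | $N^9$ | $N^{13}$ |
| Dual splitting, random ReLU$^2$ networks, upper bound | $N^4$ | $N^4$ | $N^4$ | $N^4$ |

The separation is already strict for the biharmonic equation.

## 6 Conclusion

For elliptic problems, the training time of two-layer PINNs grows with an exponent that is at least linear in the order. Replacing the derivatives by auxiliary networks does not change this. Dual splitting does, using the same ingredients: first derivatives, pointwise residuals, ReLU$^2$ networks and gradient descent.

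These results have limits. We do not track how the constants depend on $k$ and $d$, and the exponents in (9) are not optimized. The upper bound is an absolute $L^2$ estimate in terms of the size of the data, and it does not control derivatives of the error. The lower bounds assume fixed loss weights and stability with respect to the integrated loss. They do not cover full Gauss–Newton methods or deep unsplit networks. We report no numerical experiments. Evolution equations, nonlinear equations and domains with corners remain open.

## A Mathematical Notations and Standard Facts

Norms without a stated domain are over $\Omega$, and $\bar y$ is the mean of a function $y$ over $\Omega$. The constants $c,C$ may depend on $\Omega$, $\mathcal N$, $\rho$, the operators $C_j$, the loss weights and the Sobolev indices. We use four known results.

**(F1) Elliptic estimates** [13, Chapter 2]. For smooth data, (1) has a unique smooth solution, and for every real $s\ge0$,

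$$\|u\|_{H^s}+\sum_{j<k}\|\gamma_ju\|_{H^{s-j-1/2}(\Gamma)}\le C\Big(\|f\|_{H^{\max(s-k,0)}}+\sum_{j<k/2}\|g_j\|_{H^{s-j-1/2}(\Gamma)}\Big).$$

The case $s\ge k$ is the classical estimate, the case $s=0$ follows by transposition, and the rest follow by interpolation. The problem has index zero, so the same holds for $\mathcal N^*$.

For $s\ge1$ the right side is at most $CD_s$. By density, data with $D_s<\infty$ therefore determine $u\in H^s$ with $\gamma_0u=g_0$. It is characterized by

$$\int_\Omega u\,\mathcal N^*z=\int_\Omega fz+\sum_{j<k/2}\int_\Gamma g_j\,C_jz,\qquad z\in V. \tag{10}$$

The terms of (2) with $j\ge k/2$ are absent because those $C_j$ have order below $k/2$, so $C_jz=0$ on $\Gamma$ for $z\in V$.

**(F2) The Laplacian** [13, Chapter 2]. Let $s\ge1$. Harmonic extension is bounded from $H^{s-1/2}(\Gamma)$ to $H^s$. The solution of $\Delta y=G-\bar G$, $\partial_{\mathbf n}y=0$ satisfies $\|\nabla y\|_{H^s}\le C\|G\|_{H^{s-1}}$. For a vector field $F$, let $QF$ be the mean-zero minimizer of $\|\nabla y-F\|_{L^2}$. Then $Q:H^i\to H^{i+1}$ is bounded for every integer $i\ge0$.

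**(F3) The Aronszajn–Smith inequality** [23], [1, Section 11]. Let $A_1,\dots,A_l$ be homogeneous operators of order $k$ with coefficients continuous on $\bar\Omega$. Suppose that at each point of $\bar\Omega$ their symbols have no common zero in $\mathbb C^d\setminus\{0\}$. Then $\|y\|_{H^k}\le C(\sum_i\|A_iy\|_{L^2}+\|y\|_{L^2})$ for all $y\in H^k$.

**(F4) ReLU representation** [14], [3, Appendix D]. Every $y\in H^{(d+3)/2}(\Omega)$ can be written as

$$y(x)=\int_{S^d}\psi(\omega)(\omega\cdot\tilde x)_+\,d\omega,\qquad\|\psi\|_{L^2(S^d)}\le C\|y\|_{H^{(d+3)/2}}.$$

To see this, view $y(x)/|\tilde x|$ as a function of $\tilde x/|\tilde x|$ and extend it evenly to $S^d$. On spherical harmonics of even degree $l$, the integral operator acts by a nonzero multiplier of size $(1+l)^{-(d+3)/2}$.

## B Calculations

This appendix constructs the flux used in Theorem 4.2. The norm of a polynomial is the Euclidean norm of its coefficients.

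**Lemma B.1.** *Let $\omega\in\mathbb R^{d-1}$ and $l\ge1$. Let $R(\zeta)$ be a complex polynomial in $d-1$ variables, of degree at most $l$, with $R(-\omega)=0$. Then $R=\sum_a(\omega_a+\zeta_a)R_a$, where $\deg R_a\le l-1$ and $|R_a|\le C|R|$ with $C$ independent of $\omega$. The $R_a$ can be chosen linear in $R$ and measurable in $\omega$.*

*Proof.* Homogenize $R$ to a form of degree $l$ in $(\zeta_0,\zeta)\in\mathbb R^d$. Choose orthonormal coordinates $y_0,\dots,y_{d-1}$ whose $y_0$-axis passes through $(1,-\omega)$. Orthogonal substitutions change the norm of a form by a bounded factor.

The form has no $y_0^l$ term. It therefore equals $\sum_{b\ge1}y_bS_b$ for forms $S_b$ of degree $l-1$ and norm at most $C|R|$. For $b\ge1$, the unit linear form $y_b$ vanishes at $(1,-\omega)$, so $y_b=c_b\cdot(\zeta+\zeta_0\omega)$ with $|c_b|\le1$. Setting $\zeta_0=1$ gives the decomposition. The decomposition of least norm is given by a pseudoinverse, so it is linear in $R$ and measurable in $\omega$. $\square$

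**Lemma B.2.** *Let $s\ge1$, and let $G=\sum_{|\alpha|\le k}G_\alpha\partial^\alpha$ have smooth real coefficients on $\bar\Omega$. Suppose $\int_\Omega Gz=0$ for all $z\in C^\infty(\bar\Omega)$. Then there are vector fields $\Psi_\alpha$, $|\alpha|<k$, such that*

$$Gz=\operatorname{div}(J_\Psi z)\ \text{ for all }z,\qquad\mathbf n\cdot\Psi_\alpha=0\ \text{ on }\Gamma,\qquad\|\Psi\|_{H^s}\le C\sum_\alpha\|G_\alpha\|_{H^s}.$$

*Proof.* **1. Reduction to a half-space.** Cover $\bar\Omega$ by finitely many charts in which $\Omega$ corresponds to $\{x_d>0\}$. Interior charts are translated into this half-space. For each member $\chi$ of a subordinate partition of unity, the operator $z\mapsto G(\chi z)$ satisfies the hypothesis, and its coefficients are supported in one chart. These operators sum to $G$.

Change variables and multiply by the absolute Jacobian determinant. This gives an operator on the half-space, again written $G$, which has compactly supported coefficients and satisfies the hypothesis.

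Suppose $J$ solves the half-space problem. Let $\chi'$ be supported in the chart and equal to one near the support of $G$. Then $z\mapsto J(\chi'z)$ solves it too, and is supported in the chart. The Piola transform carries this flux back to $\Omega$, preserving the divergence identity and tangency to the boundary. All these operations preserve the order and are bounded on $H^s$ coefficients. So it suffices to treat the half-space.

**2. Symbols.** Write $x=(x',x_d)$ and $G=\sum_{j=0}^k\sum_{|\beta|\le k-j}G_{\beta,j}\partial_{x'}^\beta\partial_d^j$. Take the Fourier transform of the coefficients in $x'$, with frequency $\omega$, and encode $G$ by the polynomials

$$U_j(\zeta)=\sum_{|\beta|\le k-j}\widehat G_{\beta,j}(\omega,x_d)(\mathrm i\zeta)^\beta.$$

In this encoding, composition on the left with $\partial_a$, $a<d$, is multiplication by $\mathrm i(\omega_a+\zeta_a)$. Composition on the left with $\partial_d$ sends $(K_j)$ to $(\partial_dK_j+K_{j-1})$. We therefore need polynomials $K_j$ and $K_{j,a}$ of degree at most $k-1-j$, with $K_j=0$ at $x_d=0$, such that

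$$U_j=\partial_dK_j+K_{j-1}+\sum_{a<d}\mathrm i(\omega_a+\zeta_a)K_{j,a},\qquad0\le j\le k. \tag{11}$$

Here $K_{-1}=K_k=K_{k,a}=0$. Put

$$\lambda=(1+|\omega|^2)^{1/2},\qquad\tau=\lambda x_d,\qquad q_j=\lambda^{j-k}U_j(-\omega).$$

Each $q_j$ is a linear combination of the $\widehat G_{\beta,j}$, with coefficients that are bounded in $\omega$ and independent of $\tau$. We use the norm equivalence

$$\|F\|^2_{H^s(\mathbb R^d_+)}\asymp\int\lambda^{2s-1}\big\|\tau\mapsto\widehat F(\omega,\tau/\lambda)\big\|^2_{H^s(\mathbb R_+)}\,d\omega. \tag{12}$$

On the whole space this is Plancherel's theorem. It passes to the half-space by higher-order reflection in $x_d$, which commutes with dilations.

**3. The normal component.** Fix $\omega$, and let primes denote derivatives in $\tau$. Testing the hypothesis with $z=e^{-\mathrm i\omega\cdot x'}y(\lambda x_d)$ gives

$$\sum_{j=0}^k\int_0^\infty q_j\,y^{(j)}\,d\tau=0\qquad\text{for all }y\in C_c^\infty([0,\infty)). \tag{13}$$

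Set $p_{-1}=0$ and define

$$p_j'=q_j-p_{j-1},\qquad p_j(0)=0,\qquad0\le j<k. \tag{14}$$

Substituting (14) in (13) and integrating by parts gives $\int_0^\infty(q_k-p_{k-1})y^{(k)}=0$. The function $y^{(k)}$ ranges over all of $C_c^\infty([0,\infty))$, so

$$p_{k-1}=q_k. \tag{15}$$

For large $\tau$ all the $q_j$ vanish. Then (15) and (14), read in decreasing order of $j$, show that all the $p_j$ vanish there too.

A solution of the homogeneous system $p_j'=-p_{j-1}$ is determined by its last component. Variation of constants and the equivalence of norms in finite dimension therefore give, on every unit interval $I$,

$$\|p\|_{L^2(I)}\le C\Big(\sum_{j<k}\|q_j\|_{L^2(I)}+\|p_{k-1}\|_{L^2(I)}\Big).$$

Summing squares and using (15), we get $\|p\|_{L^2(\mathbb R_+)}\le C\|q\|_{L^2(\mathbb R_+)}$. Also, (14) gives $\|p\|_{H^{s+1}}\le C(\|q\|_{H^s}+\|p\|_{H^s})$ on $\mathbb R_+$. Interpolating the last term between $L^2$ and $H^{s+1}$ yields

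$$\|p\|_{H^s(\mathbb R_+)}\le C\|q\|_{H^s(\mathbb R_+)}, \tag{16}$$

with $C$ independent of $\omega$. Define

$$b(\zeta)=\frac{1-\omega\cdot\zeta}{\lambda},\qquad K_j=p_j\,b^{\,k-1-j}\quad(0\le j<k).$$

The coefficients of $b$ are bounded by one, and $K_j$ vanishes at $x_d=0$.

**4. The tangential components.** For $j=k$, equation (11) is (15). For $j<k$, we use (14) and the identity $\lambda-b=\lambda^{-1}\omega\cdot(\omega+\zeta)$ to compute

$$U_j-\partial_dK_j-K_{j-1}=\big(U_j-q_jb^{\,k-j}\big)-(q_j-p_{j-1})\,b^{\,k-1-j}\,\frac\omega\lambda\cdot(\omega+\zeta).$$

The second term already has the form required by (11). The first vanishes at $\zeta=-\omega$, because $b(-\omega)=\lambda$. Lemma B.1 with $l=k-j$ puts it in the required form as well.

Every coefficient of $K_j$ and $K_{j,a}$ is thus a linear combination of the functions $\widehat G_{\beta,j}$ and the components of $p$. The multipliers are bounded in $\omega$ and independent of $\tau$. The $H^s$ bound now follows from (12) and (16). Since $G$ is real, we may take the real part of the flux. $\square$

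## C Proofs

### C.1 Proof of Theorem 3.1

For a unit vector $\omega\in\mathbb R^d$, let $H_\omega y=(I-\omega\omega^\top)\nabla^2y\,(I-\omega\omega^\top)$. Write $[y]=\|\mathcal Ny\|_{L^2}+\|y\|_{L^2(\Gamma)}$.

**Lemma C.1.** *Let $y_1,\dots,y_m\in H^k$ satisfy $H_{\omega_r}y_r=0$ for some unit vectors $\omega_r$. Then*

$$\max_{c\in[-1,1]^m}\Big\|\sum_rc_ry_r\Big\|_{H^k}\le C\max_{c\in[-1,1]^m}\Big[\sum_rc_ry_r\Big],$$

*where $C$ depends only on $\Omega$ and $\mathcal N$.*

*Proof.* Fix $\omega$. We first show that

$$\|y\|_{H^k}\le C_\omega\big([y]+\|H_\omega y\|_{H^{k-2}}\big)\qquad\text{for all }y\in H^k. \tag{17}$$

Apply (F3) to the principal part of $\mathcal N$ and the entries of $\partial^\gamma H_\omega$, $|\gamma|=k-2$. A common nonzero complex zero of the latter symbols is a multiple of $\omega$, and the principal symbol of $\mathcal N$ does not vanish there. This proves (17) with the extra term $\|y\|_{H^{k-1}}$ on the right.

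By compactness of $H^k\subset H^{k-1}$, the extra term can be dropped if the right side of (17) vanishes only for $y=0$. Suppose it vanishes, and take a unit vector $e\perp\omega$, which exists since $d\ge2$. Then $y\in H^2\cap H_0^1$ and $\partial_e^2y=0$. Hence $\int|\partial_ey|^2=0$, and $y=0$.

Now let $S$ be a set of indices with $|\omega_r-\omega|\le\delta$. Let $M_S$ be the maximum of $\|y\|_{H^k}$ over $y=\sum_{r\in S}c_ry_r$ with $|c_r|\le1$. For such $y$,

$$H_\omega y=\sum_{r\in S}c_r(H_\omega-H_{\omega_r})y_r.$$

Each entry is a sum of $d^2$ terms $\partial_a\partial_b\sum_{r\in S}c_r\epsilon_ry_r$ with constants $|\epsilon_r|\le4\delta$. Thus $\|H_\omega y\|_{H^{k-2}}\le C\delta M_S$. For $\delta=\delta_\omega$ small enough, (17) gives $M_S\le2C_\omega\max_c[\sum_rc_ry_r]$.

Finitely many caps of these radii cover the sphere. Partition the indices among them and add the estimates. $\square$

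Let $\Delta=\theta_{t+1}-\theta_t$ and $\theta\in[\theta_t,\theta_{t+1}]$. Then $D\phi(\theta)\Delta=\sum_ry_r$, where

$$y_r=m^{-1/2}\big(\Delta v_r\,\sigma(w_r\cdot\tilde x)+v_r(\Delta w_r\cdot\tilde x)\,\sigma'(w_r\cdot\tilde x)\big).$$

Let $\omega_r$ be the direction of the first $d$ coordinates of $w_r$, or any direction if they vanish. The function $y_r$ is affine on each hyperplane orthogonal to $\omega_r$, so $H_{\omega_r}y_r=0$.

Since $P_t$ is block diagonal, multiplying the $r$th block of $\Delta$ by $c_r\in[-1,1]$ does not increase $|P_t^{-1/2}\Delta|$. By (4), therefore, $[\sum_rc_ry_r]\le C\sqrt B\,|P_t^{-1/2}\Delta|$. Lemma C.1 and integration along the segment give

$$\|\phi^{(t+1)}-\phi^{(t)}\|_{H^k}\le C\sqrt B\,|P_t^{-1/2}(\theta_{t+1}-\theta_t)|.$$

Sum over $t$ and apply the Cauchy–Schwarz inequality and (5). $\square$

### C.2 Proof of Theorem 3.2

Write $\boldsymbol\phi=(\phi_0,\dots,\phi_L)$ and $\|\boldsymbol\phi\|_X=\sum_{\ell<L}\|\phi_\ell\|_{H^{\xi_{\ell+1}-\xi_\ell}}+\|\phi_L\|_{L^2}$.

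**1. Each network moves slowly.** Vary only the parameters of $\phi_\ell$, and let $\dot\phi_\ell$ be the resulting tangent field. If $\ell\ge1$, the derivative of $\mu_\ell$ contains every component of $-\dot\phi_\ell$. If $\ell<L$, the derivative of $\mu_{\ell+1}$ contains all derivatives of $\dot\phi_\ell$ of order $\xi_{\ell+1}-\xi_\ell$. For $\ell\ge1$, these terms control the $X$-norm of $\dot\phi_\ell$.

For $\ell=0$, the derivative of $\mathcal R$ also contains $\gamma_j\dot\phi_0$ for $j<\min(\xi_1,k/2)$. Consider a polynomial of degree less than $\xi_1$ for which these traces vanish. On each line through $\Omega$ it has at least $\min(2\xi_1,k)\ge\xi_1$ zeros, counted with multiplicity, so it is zero. By compactness, the residuals control $\|\dot\phi_0\|_{H^{\xi_1}}$.

Since $P_t$ is block diagonal, (4) applies to each network separately. Summing as in C.1 gives

$$\|\boldsymbol\phi^{(T)}-\boldsymbol\phi^{(0)}\|_X\le CB\sqrt{T\mathcal L(\theta_0)}. \tag{18}$$

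**2. Reconstruction.** By the definition of $Q$ in (F2), $y=\bar y+Q\nabla y$. Iterating this identity $j$ times gives

$$y=S_jy+Q_j\big((\partial^\beta y)_{|\beta|=j}\big).$$

Here $Q_j:H^i\to H^{i+j}$ is bounded for all integers $i\ge0$. The term $S_jy$ is a combination of fixed smooth functions whose coefficients are the means of $\partial^\beta y$, $|\beta|<j$.

Set $W_L=\phi_L$. With $j=\xi_\ell-\xi_{\ell-1}$, define recursively

$$(W_{\ell-1})_\alpha=S_j(\phi_{\ell-1})_\alpha+Q_j\big(((W_\ell)_{\alpha+\beta})_{|\beta|=j}\big).$$

Then $W_0$ is linear in $\boldsymbol\phi$, and $\|W_0\|_{H^{\xi_L}}\le C\|\boldsymbol\phi\|_X$. Moreover,

$$(\phi_{\ell-1}-W_{\ell-1})_\alpha=Q_j\big((\mu_{\ell,\alpha,\beta}+(\phi_\ell-W_\ell)_{\alpha+\beta})_{|\beta|=j}\big).$$

Downward induction gives $\|\phi_0-W_0\|_{H^1}\le C\sqrt{\mathcal L}$.

Take $w=W_0^{(T)}-W_0^{(0)}$. The bound on $w$ follows from (18). The bound on $e$ follows from the last estimate and $\mathcal L(\theta_T)\le B\mathcal L(\theta_0)$. $\square$

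### C.3 Proof of Corollary 3.3

Constants here may depend on $B$. We have $\mathcal L(\theta_0)\le C\|g_0\|^2_{L^2(\Gamma)}$. Divide all functions by $\|g_0\|_{L^2(\Gamma)}$. Theorems 3.1 and 3.2 then give $\phi^{(T)}=w+e$, with $\|w\|_{H^\kappa}\le C\sqrt T$ and $\|e\|_{H^1}\le C$. By the trace theorem,

$$|\langle\phi^{(T)},g_0\rangle_{L^2(\Gamma)}|\le C\big(\sqrt T\,N^{1/2-\kappa}+N^{-1/2}\big)\le\tfrac12$$

when $c$ is small and $N_0$ is large. This proves the boundary estimate.

By (F1), $\|u\|_{L^2}\le CN^{-1/2}$ and $\|u\|_{H^1}\le CN^{1/2}$. For the interior estimate we may therefore assume $\|\phi^{(T)}-u\|_{L^2}\le N^{-1/2}$. Extend to $\mathbb R^d$ and split the Fourier transform at frequency $N$. This gives

$$\|\phi^{(T)}\|_{H^1}\le C\big(N\|\phi^{(T)}\|_{L^2}+N^{1-\kappa}\|w\|_{H^\kappa}+\|e\|_{H^1}\big)\le CN^{1/2}.$$

Apply the inequality $\|y\|^2_{L^2(\Gamma)}\le C\|y\|_{L^2}\|y\|_{H^1}$ to $y=\phi^{(T)}-u$. It yields $\|y\|_{L^2}\ge c'N^{-1/2}\ge c\|u\|_{L^2}$, after decreasing $c$ if necessary. $\square$

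### C.4 Proof of Proposition 4.1

Let $z=\rho^{k/2}y\in V$. By the definitions of the residuals,

$$\sum_\alpha r_\alpha\partial^\alpha z=\operatorname{div}(J_\Psi z)-\phi\,\mathcal N^*z+fz,\qquad\sum_\beta h_\beta\partial^\beta y=\mathbf n\cdot J_\Psi z-\sum_{j<k/2}g_jC_jz.$$

The divergence theorem and (10) give

$$\int_\Omega(u-\phi)\,\mathcal N^*z=\int_\Omega\sum_\alpha r_\alpha\partial^\alpha z-\int_\Gamma\sum_\beta h_\beta\partial^\beta y. \tag{19}$$

At a point of $\Gamma$, consider the linear map from the Taylor polynomial of $y$ of degree $k/2-1$ to that of $z$ of degree $k-1$. It is injective because $\nabla\rho\ne0$. Since $\Gamma$ is compact,

$$\sum_{|\beta|<k/2}|\partial^\beta y|\le C\sum_{|\alpha|<k}|\partial^\alpha z|\quad\text{on }\Gamma.$$

By the trace theorem, the right side of (19) is at most $C\sqrt{\mathcal L^{\rm dual}}\,\|z\|_{H^k}$ in absolute value. By (F1) for the adjoint, $\mathcal N^*z$ can be any smooth function, and $\|z\|_{H^k}\le C\|\mathcal N^*z\|_{L^2}$. This bounds $\|\phi-u\|_{L^2}$. The boundary error is itself a term of (8). $\square$

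### C.5 Proof of Theorem 4.2

Assume first that the data are smooth. The bound on $u$ is (F1). We build $\Psi$ as a sum of three parts.

**1. The boundary terms.** Let $X_1,\dots,X_d$ be the components of the tangential gradient on $\Gamma$. For smooth $a,y$ on $\Gamma$ and $\tilde a=(1-\Delta_\Gamma)^{-1}a$,

$$\int_\Gamma ay=\int_\Gamma\Big(\tilde a\,y+\sum_i(X_i\tilde a)(X_iy)\Big).$$

The new coefficients $\tilde a$ and $X_i\tilde a$ have at least one more Sobolev derivative than $a$.

For $j\ge k/2$, apply this identity $j$ times, starting from $a=\gamma_ju$. By (F1), we obtain a tangential operator $B_j$ of order at most $j$, with coefficients bounded by $CD_s$ in $H^{s-1/2}(\Gamma)$, such that $\int_\Gamma\gamma_ju\;y=\int_\Gamma B_jy$. Green's formula (2) becomes

$$\int_\Omega(u\,\mathcal N^*z-fz)=\int_\Gamma\mathcal Bz,\qquad\mathcal B=\sum_{j<k/2}g_jC_j+\sum_{j\ge k/2}B_jC_j.$$

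Each $B_jC_j$ has order at most $k-1$. Hence $\mathcal B=\sum_{|\alpha|<k}b_\alpha\partial^\alpha$ with $\|b_\alpha\|_{H^{s-1/2}(\Gamma)}\le CD_s$. For $z\in V$ and $j\ge k/2$, the function $C_jz$ vanishes on $\Gamma$, and so does $B_jC_jz$.

Let $\Psi^0_\alpha$ be the harmonic extension of $b_\alpha\mathbf n$. Then $\|\Psi^0\|_{H^s}\le CD_s$ and $\mathbf n\cdot J_{\Psi^0}z=\mathcal Bz$. In particular, $\Psi^0$ satisfies (7).

**2. The lower coefficients.** The operator

$$Gz=u\,\mathcal N^*z-fz-\operatorname{div}(J_{\Psi^0}z)$$

satisfies $\int_\Omega Gz=0$ for every smooth $z$. Its coefficients of order $k$ are bounded by $CD_s$ in $H^s$. The others are bounded by $CD_s$ in $H^{s-1}$.

For $|\alpha|<k$, solve $\Delta y_\alpha=G_\alpha-\bar G_\alpha$ with $\partial_{\mathbf n}y_\alpha=0$, and put $\Psi^1_\alpha=\nabla y_\alpha$. Then $\mathbf n\cdot\Psi^1_\alpha=0$, and $\|\Psi^1\|_{H^s}\le CD_s$ by (F2). The operator $G'=G-\operatorname{div}J_{\Psi^1}$ still has zero integral on every $z$. Its coefficients are

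$$G'_\alpha=\begin{cases}\bar G_\alpha-\sum_{i:\alpha_i\ge1}(\Psi^1_{\alpha-e_i})_i,&|\alpha|<k,\\[2pt] G_\alpha-\sum_{i:\alpha_i\ge1}(\Psi^1_{\alpha-e_i})_i,&|\alpha|=k.\end{cases}$$

All of them are smooth and bounded by $CD_s$ in $H^s$.

**3. The remaining flux.** Lemma B.2 gives $G'=\operatorname{div}J_{\Psi^2}$, with $\mathbf n\cdot\Psi^2_\alpha=0$ and $\|\Psi^2\|_{H^s}\le CD_s$. The sum $\Psi=\Psi^0+\Psi^1+\Psi^2$ satisfies (6) and (7). The derivatives of a test function at a point can be prescribed freely, so all $r_\alpha$ and $h_\beta$ vanish.

For general data, approximate by smooth data in the norm $D_s$ and take a weak limit of the fluxes in $H^s$. The residual equations are linear and continuous, so they pass to the limit. $\square$

### C.6 Proof of Theorem 4.3

Write $\Phi=(\phi,\Psi)$ and $\mathcal R(x;\theta)=A\Phi_\theta(x)-F(x)$. The operator $A$ has smooth coefficients and is of first order in $\Omega$ and of order zero on $\Gamma$. It is therefore bounded from $H^1$ to $L^2(\mu)$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$ and $\|\cdot\|_n$ its empirical version. We have $\|F\|\le CM$. Theorem 4.2 gives $\Phi^*$ with $A\Phi^*=F$ and $\|\Phi^*\|_{H^{(d+3)/2}}\le CM$.

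Let $\mathsf J(x;\theta)=\nabla_\theta\mathcal R(x;\theta)$ and $\mathsf J_0=\mathsf J(\cdot;\theta_0)$. Since the initial outputs vanish, the linearized residual is $\mathcal R^{\rm lin}(\theta)=\mathsf J_0(\theta-\theta_0)-F$. Denote the corresponding integrated and empirical losses by $\mathcal L^{\rm lin}$ and $\widehat{\mathcal L}^{\rm lin}$. Below, $\vartheta_r=(v_r,w_r)$ runs over the initial neurons of all the networks.

**1. The Jacobian.** The block of $\mathsf J_0(x)$ for neuron $r$ has norm at most $C|\vartheta_r|^2/\sqrt m$. By Chebyshev's inequality, there is a constant $\Lambda$ such that

$$\mu(\bar\Omega)\sup_x|\mathsf J_0(x)|^2\le\Lambda \tag{20}$$

with probability at least $1-C/m$. Set $\eta=1/\Lambda$. On the event (20), the Hessians of both linearized losses have norm at most $1/\eta$.

Let $R=1+\sqrt{\eta T}\,\|F\|\le CM\sqrt T$, and consider $\theta=\theta_0+\Delta$ with $|\Delta|\le R$. The only discontinuous factor in $\mathsf J$ is $\mathbf 1\{w\cdot\tilde x>0\}$. Hence

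$$|\mathsf J(x;\theta)-\mathsf J_0(x)|^2\le\frac Cm\sum_r\Big((|\vartheta_r|+R)^2|\Delta_r|^2+|\vartheta_r|^4\,\mathbf 1\{|w_r\cdot\tilde x|\le C|\Delta_r|\}\Big).$$

The indicator is at most $\mathbf 1\{|w_r\cdot\tilde x|\le Cm^{-1/4}\}+m^{1/4}|\Delta_r|$. So, uniformly in $\Delta$, the right side is at most

$$\epsilon(x)^2:=\frac Cm\Big(R^2\max_r(|\vartheta_r|+R)^2+\sum_r|\vartheta_r|^4\mathbf 1\{|w_r\cdot\tilde x|\le Cm^{-1/4}\}+m^{1/4}R\Big(\sum_r|\vartheta_r|^8\Big)^{1/2}\Big).$$

The $w_r$ are Gaussian and $|\tilde x|\ge\frac12$, so $\mathbb E\,\epsilon(x)^2\le CR^4m^{-1/4}$. Integration along the segment from $\theta_0$ gives $|\mathcal R-\mathcal R^{\rm lin}|\le R\,\epsilon(x)$. Almost surely, this holds at all collocation points and at $\mu$-almost every $x$.

**2. The linear dynamics.** Let $\bar\theta_t$ be gradient descent on $\mathcal L^{\rm lin}$ from $\theta_0$. Its residual is $-(I-\eta\mathsf J_0\mathsf J_0^*)^tF$. On the event (20), the spectral theorem gives, for $t\le T$ and every vector $c$,

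$$|\bar\theta_t-\theta_0|\le R-1,\qquad\|\mathcal R^{\rm lin}(\bar\theta_t)\|\le\|F\|,\qquad\|\mathcal R^{\rm lin}(\bar\theta_T)\|\le\|F-\mathsf J_0c\|+\frac{|c|}{\sqrt{\eta T}}. \tag{21}$$

By (F4), each component of $\Phi^*$ equals $\mathbb E_w[\psi(w)(w\cdot\tilde x)_+]$, where $\psi$ depends only on $w/|w|$ and $\mathbb E\psi^2\le CM^2$. The derivative of (3) with respect to the last coordinate of $w_r$ is $v_r(w_r\cdot\tilde x)_+/\sqrt m$.

Let $c$ have entries $v_r\psi(w_r)/\sqrt m$ in these coordinates and zero elsewhere. The corresponding tangent function is $\frac1m\sum_r\psi(w_r)(w_r\cdot\tilde x)_+$. It is an average of $m/2$ independent unbiased estimates, each with second moment at most $CM^2$ in $H^1$. Therefore

$$\mathbb E|c|^2\le CM^2,\qquad\mathbb E\|F-\mathsf J_0c\|^2\le CM^2/m. \tag{22}$$

Let $e_t=\nabla\widehat{\mathcal L}^{\rm lin}(\bar\theta_t)-\nabla\mathcal L^{\rm lin}(\bar\theta_t)$. The iterate $\bar\theta_t$ does not depend on the collocation points. Thus, conditionally on an initialization satisfying (20), we have $\mathbb E|e_t|\le CM/\sqrt n$.

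By Markov's inequality, (21), (22) and $m\ge T$, the following hold together with (20), with probability at least $1-\delta$:

$$\|\mathcal R^{\rm lin}(\bar\theta_T)\|\le\frac{CM}{\sqrt{\delta T}},\qquad\sum_{t<T}|e_t|\le\frac{CTM}{\delta\sqrt n},\qquad\|F\|_n\le\frac{CM}{\sqrt\delta},$$

$$\|\epsilon\|+\|\epsilon\|_n\le\epsilon_*:=\frac{CM^2T}{m^{1/8}\sqrt\delta}.$$

By (9), $R\epsilon_*\le T^{-1/2}$, and in particular $\epsilon_*\le1$.

**3. Coupling.** For $|\theta-\theta_0|\le R$, Step 1 gives

$$|\nabla\widehat{\mathcal L}(\theta)-\nabla\widehat{\mathcal L}^{\rm lin}(\theta)|\le\epsilon_*\big(\|F\|_n+CR\big)\le\frac{CM^3T^{3/2}}{\delta\,m^{1/8}}.$$

Let $\widehat H$ be the Hessian of $\widehat{\mathcal L}^{\rm lin}$. Then

$$\theta_{t+1}-\bar\theta_{t+1}=(I-\eta\widehat H)(\theta_t-\bar\theta_t)-\eta\big(\nabla\widehat{\mathcal L}-\nabla\widehat{\mathcal L}^{\rm lin}\big)(\theta_t)-\eta e_t,$$

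and $\|I-\eta\widehat H\|\le1$. As long as the earlier iterates lie within distance $R$ of $\theta_0$, it follows from (9) that

$$|\theta_t-\bar\theta_t|\le\frac{CM^3T^{5/2}}{\delta\,m^{1/8}}+\frac{CTM}{\delta\sqrt n}\le T^{-1/2}.$$

By (21), $\theta_t$ then lies within distance $R$ as well. The estimate therefore holds for all $t\le T$ by induction. Finally,

$$\|\mathcal R(\theta_T)\|\le\|\mathcal R^{\rm lin}(\bar\theta_T)\|+\sqrt\Lambda\,|\theta_T-\bar\theta_T|+R\epsilon_*\le\frac{CM}{\sqrt{\delta T}}.$$

This bounds $\mathcal L^{\rm dual}(\theta_T)$, and Proposition 4.1 bounds $E(\phi^{(T)})$. $\square$

### C.7 Proof of Corollary 4.4

The upper bound is Theorem 4.3 with $M\le2$.

For the lower bounds, take the data of Corollary 3.3 with $\|g_0\|_{L^2(\Gamma)}=3\varepsilon$. Then $D_{(d+3)/2}\le C\varepsilon N^{(d+2)/2}$. By Weyl's law on $\Gamma$, for every small $\varepsilon$ there is an eigenvalue $N^2$ with $N\asymp\varepsilon^{-2/(d+2)}$ and $D_{(d+3)/2}\le1$. Corollary 3.3 gives $E(\phi^{(T)})\ge\frac32\varepsilon$ whenever $T\le cN^{2\kappa-1}$. Taking $\kappa=k$ and $\kappa=k-1$ gives the two bounds. $\square$
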